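# Fair Streaming Submodular Maximization: The Optimal Ratio Is $q/(1+q)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data stream must contain neither too few nor too many items from each group. For non-monotone submodular objectives, El Halabi et al. (2020) showed that the quality achievable in one pass depends on the *excess ratio* $q$: they gave a $q/5.82$-approximation and ruled out ratios above $q$. Later work on matroids raises the guarantee to $0.3178\,q$. We show that the optimal ratio is $q/(1+q)$. For any fixed number of groups, we attain it up to $\epsilon$ with $O(k\log k)$ memory, where $k$ is the size of the summary. Any better ratio requires memory linear in the length of the stream, already for two groups. For monotone objectives and a fixed number of groups, the same method attains the optimal ratio $1/2-\epsilon$ in polynomial time with $O(k\log k)$ memory, down from $k^{O(k)}$. For arbitrarily many groups, we give a near-linear-memory algorithm that improves the known ratio for every $0<q<1$ and is asymptotically optimal as $q\to0$.

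## 1 Introduction

Many data summarization tasks ask for at most $k$ items that maximize a submodular function. On large inputs the items are read once, and only a few can be kept. Since the objective alone may favor some groups over others, one often adds fairness constraints. The $n$ items are partitioned into colors $V_1,\dots,V_C$, and a summary $S$ must satisfy $\ell_c\le|S\cap V_c|\le u_c$ for every $c$. When colors encode an attribute such as gender or age range, $C$ is a small constant.

El Halabi, Mitrović, Norouzi-Fard, Tardos and Tarnawski [1] introduced the streaming version of this problem and reduced it to a matroid constraint. For monotone objectives they obtained ratio $1/4$ with $O(k)$ memory and, through [5], ratio $1/2-\epsilon$ with $k^{O(k)}$ memory. For non-monotone objectives their reduction loses a factor equal to the *excess ratio*
$$q=1-\max_c \ell_c/|V_c|.$$
This gave them a $q/5.82$-approximation. They also proved that ratio $q+\epsilon$ requires $\Omega(n)$ memory.

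The matroid problem has since been settled for near-linear memory. Feldman et al. [3] achieved $\rho_\star\approx0.3178$ for monotone objectives. Hajiaghayi, Mittal and Monemizadeh [2] proved this optimal. For non-monotone objectives, they showed that the optimal ratio is $\rho_\star$ with unlimited queries and about $0.3065$ with polynomially many. The best known fair guarantees are therefore $\rho_\star$, $\rho_\star q$ and about $0.3065\,q$, and no algorithm for general matroids can improve them through the reduction of [1].

### 1.1 Our contribution

We work with the fairness constraints directly. The table lists ratios for memory near-linear in $k$, omitting $\epsilon$.

| Setting | Previously | This paper |
|---|---|---|
| Monotone, fixed $C$, polynomial time | $0.3178$ | $1/2$, optimal |
| Non-monotone, fixed $C\ge2$ | $0.3178\,q$ | $q/(1+q)$, optimal |
| Non-monotone, fixed $C$, polynomially many queries | $0.3065\,q$ | $q/e\approx0.3679\,q$ |
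| Non-monotone, any $C$ | $0.3178\,q$ | $q/(q+2.147)$, and $(1-o(1))q$ as $q\to0$ |
| Non-monotone hardness, even for $o(n)$ memory | $\min\{q,1/2\}$ | $q/(1+q)$ |

**The monotone case.** Our algorithm accepts an element when its marginal gain reaches a price, which depends on its color and on the value collected so far. We show that a family of price tables of size $2^{\mathrm{poly}(C/\epsilon)}$ always contains a good one (Section 4). Some restriction on $C$ is necessary, because the hardness $\rho_\star$ of [2] applies when $C=k$.

**The non-monotone case.** Our main result is the matching pair of Theorems 5.1 and 5.2. Together they show that $q/(1+q)$ is the exact threshold in two regimes: near-linear memory with a fixed number of colors, and memory independent of $n$ with any number of colors. The optimal algorithm ends with an exhaustive search over the stored elements. This cannot be avoided in general: at $q=1$, near-linear memory and polynomially many queries allow only $4/9$ [2, Theorem 1.7].

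**Many colors.** Theorem 5.3 removes all dependence on $C$ from the memory. At $q=1$ its ratio is the value $\rho_\star$ already obtained in [2]. The improvement is for $q<1$.

### 1.2 Additional related work

Under a cardinality constraint alone, the optimal one-pass ratio is $1/2$ [4, 6], also for non-monotone objectives when time is unrestricted [7]. For monotone objectives it extends to a single knapsack [2]. Fair maximization was studied offline in [14], and with an additional matroid constraint in [15, 16].

We use several existing ideas. Thresholding with a guessed optimum comes from [6]. Huang et al. [5] guess one marginal gain per optimal element, and our tables replace that sequence of guesses. Prices derived from a convex penalty are a standard device in online allocation. Accepting a random member of a full buffer is due to Chekuri, Gupta and Quanrud [8]. Our hard instance combines the hidden-element constructions of [4, 5] with the forced harmful elements of [1]. The algorithm for many colors adapts the level sets of [3] and the small fractional steps of [7].

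## 2 Preliminaries

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Such a function is subadditive. Its multilinear extension $F(x)$ is the expected value of a set that contains each $e$ independently with probability $x_e$. For a set $X$ we write $X_c=X\cap V_c$.

**Fair submodular maximization.** A set $S$ is *feasible* if $|S|\le k$ and $\ell_c\le|S_c|\le u_c$ for all $c$. We assume that a feasible set exists, and $\mathrm{OPT}$ denotes a best one. Elements arrive with their colors, in an arbitrary order fixed in advance. The bounds are read-only input, while $n$, $|V_c|$ and $q$ are unknown. Our algorithms query $f$ only on stored elements, and their memory is counted in elements and numbers.

**Matroids.** A set is *extendable* if it is contained in a feasible set. Let $k'=k-\sum_c\ell_c$. By [1, Observation 3.2 and Lemma 4.1], the extendable sets form a matroid, and $S$ is extendable exactly when
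$$|S_c|\le u_c\ \text{ for all }c\qquad\text{and}\qquad\sum_c(|S_c|-\ell_c)^+\le k'.$$
Put $m_c=\min\{u_c,\ell_c+k'\}\le k$. A subset of $V_c$ is extendable exactly when it has at most $m_c$ elements. We ignore colors with $m_c=0$. Let $v^*$ be the largest value of an extendable set. We assume $v^*>0$, since otherwise every feasible set is optimal.

We use three known facts about a non-negative submodular function $g$ with multilinear extension $G$.

**Fact 2.1** ([9, Lemma 2.2]). *If a random set $X$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E[g(X)]\ge(1-p)g(\emptyset)$.*

We apply this both to $X\mapsto f(S\cup X)$ and to $X\mapsto f(S\setminus X)$.

**Fact 2.2** ([10, 11]). *A point $x$ of a matroid polytope can be rounded in polynomial time to a random independent subset $I$ of its support with $\mathbb E[g(I)]\ge G(x)$.*

**Fact 2.3** (measured continuous greedy [12]). *If $X^*$ maximizes $g$ over a matroid, then an independent set of expected value at least $(1/e-\epsilon)(g(\emptyset)+g(X^*))$ can be found in polynomial time.*

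The last fact is usually quoted without $g(\emptyset)$. The analysis in [12] gives $\frac{d}{dt}G(y(t))\ge e^{-t}g(X^*)-G(y(t))$, up to an arbitrarily small error relative to $g(X^*)$. Integrating over $[0,1]$ from $G(y(0))=g(\emptyset)$ and rounding gives the form above.

Throughout, $0<\epsilon\le1/8$ and $\sigma=\epsilon/C$. Our proofs lose $O(\epsilon)$ in the ratio, and the theorems follow by rescaling $\epsilon$.

## 3 Warm-up: Repairing a Solution

Adding random elements to meet a lower bound is costly only when the color has few elements. Such a color can be stored in full.

**Definition 3.1.** The *reserve* $Z$ consists of the first $\lceil\ell_c/\epsilon\rceil$ elements of each color $c$, or all of them if there are fewer. A color is *scarce* if $Z_c=V_c$. A set is *anchored* if it has at least $\ell_c$ elements of every scarce color $c$.

The reserve has $O(k/\epsilon)$ elements and contains a feasible set. The next lemma refines the completion step of [1] by showing that anchored sets avoid the factor $q$.

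**Lemma 3.2** (Completion). *Every extendable set $X$ has a random feasible extension inside $X\cup Z$ with expected value at least $(1-\epsilon)q\,f(X)$. If $X$ is anchored, the expected value is at least $(1-\epsilon)f(X)$. Moreover, $qv^*\le f(\mathrm{OPT})$.*

Small violations of the upper bounds are also cheap. Call an integer vector $(k_c)$ *admissible* if $\ell_c\le k_c\le u_c$ for all $c$ and $\sum_ck_c\le k$.

**Lemma 3.3** (Trimming). *Suppose $(k_c)$ is admissible and $|X_c|\le k_c+\sigma m_c$ for all $c$. Then $X$ has a random extendable subset that omits each element with probability at most $4\epsilon$. This subset is anchored if $X$ is, and its expected value is at least $(1-4\epsilon)f(X)$.*

Both lemmas are proved in Appendix A by polynomial-time constructions.

## 4 Monotone Streaming Algorithm

With one color, a single threshold gives ratio $1/2$ [6]. That argument breaks with several colors, since some may fill up while others do not. We therefore give each color its own price, and let the prices change a bounded number of times.

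Given a guess $v$ of $v^*$, set
$$M=\frac{12C}{\sigma^2},\qquad \eta=\frac{\sigma^2}{2M},\qquad s_c=\frac{\sigma v}{m_c}.$$
A *table* assigns a price $p_{i,c}\in\{s_c,2s_c,\dots,\lceil2M/\sigma\rceil s_c\}$ to each row $i\in\{0,\dots,\lfloor2C/\eta\rfloor\}$ and color $c$. There are $2^{\mathrm{poly}(C/\epsilon)}$ tables.

The procedure below also takes a buffer size $B$ and a set $U$ of elements to skip. These are needed only in Section 5. We write $c(x)$ for the color of $x$.

> **Algorithm 1: Table-Sieve$(v,p,B,U)$**
>
> Start with $S=Q=\emptyset$. For every arriving element $e\notin U$:
> 1. Set $i\leftarrow\lfloor f(S)/(\eta v)\rfloor$ and add $e$ to $Q$.
> 2. *Reject* from $Q$ every $x$ with $f(x\mid S)<p_{i,c(x)}$.
> 3. If $|Q|=B$, *accept* a uniformly random element of $Q$ by moving it to $S$.
> 4. Halt if $f(S)>2Cv$, or if $|S_c|=2m_c$ for some $c$.

We run all tables in parallel. The runs share independent uniform numbers $\xi_1,\dots,\xi_{2Ck}\in[B]$. The $j$-th acceptance of a run takes the $\xi_j$-th element of its buffer in arrival order.

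**Lemma 4.1.** *Let $v\ge v^*$ and $k_c=|\mathrm{OPT}_c|$. Suppose that either (i) $f$ is monotone and $B=1$, or (ii) $B=\lceil6C^2k/(\epsilon\eta)\rceil$. Always in case (i), and with probability at least $1-\epsilon$ in case (ii), the following holds. Some run ends with sets $S,Q$ for which there is a set $T$ satisfying*
$$S\cup(\mathrm{OPT}\cap U)\subseteq T\subseteq S\cup Q\cup U,\qquad |T_c|\le k_c+\sigma m_c\ \text{ for all }c,$$
$$f(S)+f(T)\ge f(\mathrm{OPT})-8\epsilon v.$$

The proof, in Appendix B.1, tracks a set $T$ consisting of $S$ and some optimal elements that are still available. It charges $T$ a quadratic penalty for exceeding the color counts of $\mathrm{OPT}$, and sets each price slightly below the marginal penalty. While one row is in use, $f(S)$ barely grows, so few valuable elements of $T$ can be rejected. The penalties then barely move, and the prices need updating only when the row changes.

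**Guessing $v$.** Let $\Delta$ be the largest singleton value seen so far, including the current element. We keep the runs for all powers of two $v\in[\Delta,k\Delta/\sigma]$. The power of two in $[v^*,2v^*)$ is never dropped, and it eventually enters this range because $v^*\le k\Delta$ at the end. Every element arriving before it enters has singleton value below $\sigma v/k\le s_c$, and would have been rejected. We may therefore analyze this guess as if its runs had read the whole stream.

**Theorem 4.2** (Streaming monotone). *There is a deterministic one-pass $(1/2-\epsilon)$-approximation for fair monotone submodular maximization that uses $2^{\mathrm{poly}(C/\epsilon)}k\log(2k)$ memory and $2^{\mathrm{poly}(C/\epsilon)}\log(2k)$ oracle calls per element. For fixed $C$ and $\epsilon$ it runs in polynomial time.*

The proof is in Appendix B.2. The ratio is optimal by [4].

## 5 Non-monotone Streaming Case

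Two obstacles were known. Optimal elements can hide among indistinguishable decoys, which limits the ratio to $1/2$ [4]. A lower bound can also force elements that destroy all but a $q$ fraction of the collected value [1]. We build an instance in which both happen. The forced elements destroy a $1-q$ fraction of the value of any set of decoys, yet a suitable choice of them leaves the hidden optimum untouched.

**Theorem 5.1** (Hardness non-monotone). *Fix $q\in[0,1]$ and $\epsilon>0$. Suppose a one-pass algorithm returns a feasible $(\frac q{1+q}+\epsilon)$-approximation with probability at least $2/3$ on all two-color instances with excess ratio at least $q$. Then it uses $\Omega(n)$ bits of memory, even for constant $k$. The same holds for algorithms that always return a feasible set and achieve this ratio in expectation.*

The theorem allows unlimited computation and queries on arbitrary sets of elements that have already arrived. It is proved in Appendix C.2.

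### 5.1 Non-monotone algorithm

Our algorithm stores the reserve $Z$, and runs Table-Sieve with $U=Z$ and the buffer size from Lemma 4.1(ii). It then returns the best feasible set of stored elements.

The two sets in Lemma 4.1 behave differently under repair. Repairing $S$ costs a factor $q$. The set $T$ is anchored, so repairing it is almost free. The output thus has value about $\max\{qf(S),f(T)\}$ or more, while $f(S)+f(T)$ is about $f(\mathrm{OPT})$ or more.

**Theorem 5.2** (Streaming non-monotone). *Fair non-monotone submodular maximization has one-pass algorithms that always return a feasible set and achieve the following ratios in expectation:*

*(a) $\frac q{1+q}-\epsilon$, with $2^{\mathrm{poly}(C/\epsilon)}k\log(2k)$ memory;*

*(b) $\frac q{1+q}-\epsilon$, with $2^{\mathrm{poly}(k/\epsilon)}$ memory, for any number of colors;*

*(c) $\frac qe-\epsilon$, with the memory of (a), in polynomial time for fixed $C$ and $\epsilon$.*

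The proof is in Appendix C.1.

### 5.2 Arbitrarily many colors

When $C$ is large, we replace the tables by a fractional solution built in levels. For $\alpha\in(0,2]$, set $h=\lceil1/\epsilon\rceil$, $\lambda=e^{\alpha/h}$ and $\tau_i=\lambda^i\epsilon v/k$.

> **Algorithm 2: Level-Sieve$(v,\alpha)$**
>
> Start with $x=0$ and $A_0=A_1=\dots=\emptyset$. For every arriving element $e\notin Z$:
> 1. Let $i$ be the least index such that $A_i+e$ is extendable.
> 2. Let $w=F(x+\mathbf 1_e)-F(x)$.
> 3. If $w\ge\tau_i$, add $e$ to $A_i$ and set $x_e=\tau_i/(hw)$. Otherwise reject $e$.
>
> Return the best feasible subset of $Z\cup\bigcup_iA_i$.

**Theorem 5.3** (Many colors). *For any number of colors, there is a deterministic one-pass algorithm for fair non-monotone submodular maximization with $O(k\epsilon^{-2}\log^2(k/\epsilon))$ memory and ratio at least*
$$\max\left\{\frac{q}{q+1/\rho_\star-1},\ \ q\Big(1-O\big(\sqrt{q\log(2/q)}\big)\Big)\right\}-\epsilon .$$

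This algorithm takes exponential time, both to evaluate $F$ and in its final search. The first term exceeds $\rho_\star q$ for every $0<q<1$. The second matches Theorem 5.1 up to a factor $1-o(1)$ as $q\to0$. The proof is in Appendix D.

## 6 Conclusion

For a fixed number $C\ge2$ of colors, the optimal one-pass ratios for fair submodular maximization are $1/2$ in the monotone case and $q/(1+q)$ in general, and near-linear memory suffices for both. The number of tables is far too large for practical use, and reducing it is a natural next step. For $0<q<1$, the exact near-linear-memory ratio remains open when the number of colors is unbounded, and when only polynomially many queries are allowed.

## A Repairing a Solution: Proofs

### A.1 Proof of Lemma 3.2

For each color with $j=|X_c|<\ell_c$, add a uniformly random set of $\ell_c-j$ elements of $Z_c\setminus X$. The result is feasible because $X$ is extendable. Each element of color $c$ is added with probability at most
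$$\frac{\ell_c-j}{|Z_c|-j}\le\frac{\ell_c}{|Z_c|}.$$
This is at most $1-q$ if $c$ is scarce, and at most $\epsilon$ otherwise. If $X$ is anchored, only the second case occurs. Fact 2.1 gives both bounds, since $\min\{q,1-\epsilon\}\ge(1-\epsilon)q$. The same argument with $V$ in place of $Z$ gives $qv^*\le f(\mathrm{OPT})$. ∎

### A.2 Proof of Lemma 3.3

Let $d_c=(|X_c|-k_c)^+\le\sigma m_c$. From each color with $d_c\le2\epsilon|X_c|$, delete $d_c$ uniformly random elements. Every other color satisfies
$$\ell_c\le k_c<|X_c|<\frac{d_c}{2\epsilon}\le\frac{m_c}2 .$$
Such a color respects its upper bound. It also has $2\ell_c<m_c\le\ell_c+k'$, so $m_c\le2k'$ and $d_c\le2\sigma k'$.

The remaining set $X'$ therefore respects all upper bounds, and
$$N:=\sum_c(|X'_c|-\ell_c)^+\le\sum_c(k_c-\ell_c)+2\epsilon k'\le(1+2\epsilon)k'.$$
If $N>k'$, mark $(|X'_c|-\ell_c)^+$ elements of each color, and delete $N-k'$ of the marked elements uniformly at random. The result is extendable.

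Each of the two steps deletes a given element with probability at most $2\epsilon$, and neither takes a color below $\ell_c$. Fact 2.1 gives the bound on the value. ∎

## B Table-Sieve: Proofs

### B.1 Proof of Lemma 4.1

At all times, $S$ is a union of $2C$ extendable sets, two per color. Hence
$$f(S)\le2Cv,\qquad f(X)\le3Cv\quad\text{whenever } S\subseteq X\subseteq S\cup\mathrm{OPT}.\tag{1}$$
In particular, a run can halt only because $|S_c|=2m_c$ for some $c$.

Define the penalties and the potential by
$$\pi_c(j)=\frac{Mv\,(j-k_c)^+}{m_c^2},\qquad\Pi_c(t)=\sum_{j=1}^t\pi_c(j),\qquad\Psi=f(S)+f(T)-\sum_c\Pi_c(|T_c|).$$
Put $g_c=2\eta v/s_c$. Our choice of $\eta$ gives $g_cMv/m_c^2=s_c$, so
$$|\pi_c(j)-\pi_c(j')|\le s_c\quad\text{whenever }|j-j'|\le g_c.\tag{2}$$

**Constructing the table.** A *stage* is a maximal period during which the row index is constant. It ends either with an acceptance that raises the index, whose element we call the *closing element*, or when the run stops.

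We simulate one run and choose each row when its stage begins. Different stages use different rows. After filling the unused rows arbitrarily, we obtain a table whose actual run, with the same numbers $\xi_j$, coincides with the simulation.

The simulation also maintains a set $T$. Initially $T=\mathrm{OPT}$, so $\Psi=f(\mathrm{OPT})$. Between stages, no element of $T$ has been rejected, and
$$S\cup(\mathrm{OPT}\cap U)\subseteq T\subseteq S\cup\mathrm{OPT}.$$
Call the elements of $T\setminus(S\cup U)$ *free*. Each stage has three steps.

*Step 1: prune.* While some free element $o$, of color $c$, has $f(o\mid T-o)<\pi_c(|T_c|)$, delete it from $T$. This increases $\Psi$. For the rest of the stage, $S$ and $T$ denote the sets just after pruning, and $t_c=|T_c|$.

*Step 2: set prices.* Let
$$p_c^*=\min\Big\{\pi_c(t_c+1),\ \min_{o\in T_c\text{ free}}f(o\mid T-o)\Big\},\qquad p_c=s_c\max\{1,\lfloor p^*_c/s_c\rfloor-1\},$$
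where an empty minimum is $+\infty$. Then
$$\pi_c(t_c)\le p^*_c\le\pi_c(t_c+1),\qquad p_c\ge p_c^*-2s_c,\qquad p_c>s_c\ \Rightarrow\ p_c\le p^*_c-s_c.\tag{3}$$
The run has not halted, so $t_c+1-k_c\le|S_c|+1\le2m_c$. Thus $p_c^*\le(2M/\sigma)s_c$, and $p_c$ is an allowed price. We use $(p_c)$ as the current row.

*Step 3: run the stage and update.* Let $P$ be the set accepted during the stage, and let $P^-$ be $P$ without the closing element, if there is one. Let $D$ be the set of elements of $T$ rejected during the stage. These elements are free, and all rejections precede the closing acceptance. Hence
$$f(P^-\mid S)<\eta v,\qquad f(o\mid S\cup P^-)<p_c\quad\text{for all }o\in D_c.\tag{4}$$

Call $c$ *exceptional* if the closing element has color $c$, that element is not in $T$, and $P^-_c=D_c=\emptyset$. At most one color is exceptional. If $c$ is exceptional and $p_c^*<\pi_c(t_c+1)$, let $E=\{o\}$ for a free element $o\in T_c$ attaining $p_c^*$. In all other cases let $E=\emptyset$. The new sets are
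$$S'=S\cup P,\qquad T'=(T\cup P)\setminus(E\cup D).$$
The set $E\cup D$ consists of free elements and is disjoint from $P$, so the invariants are preserved.

**Negative marginals.** When $e$ is accepted, let $X$ be the union of $T$ and the elements accepted earlier in the stage. Define the *harm* of $e$ as $(-f(e\mid X))^+$.

**Claim B.1.** *The total harm over the run is zero in case (i). In case (ii) it is at most $\eta v$ with probability at least $1-\epsilon$.*

*Proof.* Case (i) follows from monotonicity. In case (ii), the sets $X$ and $Q$ just before the $j$-th acceptance are determined by $\xi_1,\dots,\xi_{j-1}$. Let $N=\{e\in Q:f(e\mid X)<0\}$. Then
$$0\le f(X\cup N)\le f(X)+\sum_{e\in N}f(e\mid X).$$
By (1), the conditional expected harm is at most $f(X)/B\le3Cv/B$. There are at most $2Ck$ acceptances, so the expected total is at most $\epsilon\eta v$. Markov's inequality finishes the proof. ∎

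From now on, assume that the total harm is at most $\eta v$.

**Claim B.2.** *In every stage, $|P^-_c|\le g_c/2$. If $p_c>s_c$, then also $|D_c|\le g_c$.*

*Proof.* Every acceptance has positive gain, and those of color $c$ gain at least $s_c$. So the first bound follows from (4). For the second,
$$\begin{aligned}|D_c|\,p_c^*&\le\sum_{o\in D_c}f(o\mid T-o)\le f(T)-f(T\setminus D_c)\\&\le\eta v+f(T\cup P^-)-f(T\setminus D_c)\le2\eta v+|D_c|\,p_c.\end{aligned}$$
The second inequality is submodularity, and the third is the bound on harm. For the last, start from $T\setminus D_c\supseteq S$, add $P^-$ in order of acceptance, and then add $D_c$. Each element of $P^-$ contributes at most its gain at acceptance. This includes elements already present, which contribute zero. Now (4) gives the inequality.

By (3), $p_c^*-p_c\ge s_c$, so $|D_c|s_c\le2\eta v$. ∎

**Claim B.3.** *If a stage has total harm $\delta$, its update decreases $\Psi$ by at most $\delta+\sum_cs_c(3|P_c|+|D_c|)$.*

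*Proof.* Write $a_c=|P_c\setminus T|$ and $d_c=|D_c|$. We have $f(S')-f(S)\ge\sum_ca_cp_c$.

Pass from $T$ to $T'$ in three moves. Adding $P$ loses at most $\delta$. If $E\ne\emptyset$, removing it next loses at most $p^*_c$ by submodularity, where $c$ is the exceptional color. Finally, removing $D$ loses at most $\sum_cd_cp_c$ by (4).

Apart from $\delta$, we account for the change in $\Psi$ color by color. An exceptional color gains at least $p_c$. It either loses at most $p_c^*$ through $E$ and keeps its count, or pays the additional penalty $\pi_c(t_c+1)=p_c^*$. Its contribution is at least $-2s_c$, and it has $|P_c|=1$.

Any other color contributes at least
$$\Gamma_c=(a_c-d_c)p_c-\Pi_c(t_c+a_c-d_c)+\Pi_c(t_c).$$
There are three cases.

- Suppose $a_c>d_c$. Then $P_c^-\ne\emptyset$, since otherwise $c$ would be exceptional. Hence $a_c\le2|P_c^-|\le g_c$. By (2) and (3), each new penalty term is at most $\pi_c(t_c)+s_c\le p_c+3s_c$. Thus $\Gamma_c\ge-3s_ca_c$.
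- Suppose $a_c\le d_c$ and $p_c=s_c$. The penalty does not increase, so $\Gamma_c\ge-s_cd_c$.
- Suppose $a_c\le d_c$ and $p_c>s_c$. Then $d_c\le g_c$. By (2) and (3), each removed penalty term is at least $\pi_c(t_c+1)-s_c\ge p_c$. Thus $\Gamma_c\ge0$. ∎

**Finishing the proof.** Over the whole run, color $c$ contributes at most $2m_c$ elements to the sets $P$, and at most $k_c\le m_c$ elements to the sets $D$. The final sets therefore satisfy
$$\Psi\ge f(\mathrm{OPT})-\eta v-7\sum_cs_cm_c\ge f(\mathrm{OPT})-8\epsilon v.$$
Penalties are non-negative, so this proves the bound on $f(S)+f(T)$.

Together with (1), it also bounds the total penalty by $5Cv+8\epsilon v\le6Cv$. For $d\ge0$ we have $\Pi_c(k_c+d)\ge Mvd^2/(2m_c^2)$. Hence
$$|T_c|-k_c\le m_c\sqrt{12C/M}=\sigma m_c.$$
In particular $|S_c|\le|T_c|<2m_c$, so the run did not halt and read the entire stream. Every free element of $T$ has thus arrived without being accepted or rejected, and so it lies in $Q$. ∎

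### B.2 Proof of Theorem 4.2

Run Table-Sieve with $B=1$ and $U=\emptyset$, and separately store $\ell_c$ elements of each color. There are $O(\log(k/\sigma))$ guesses at any time. Each run stores at most $2Ck$ elements and makes one new oracle call per arrival. This gives the resource bounds.

By monotonicity, $v^*=f(\mathrm{OPT})$. Buffers are empty at the end, so $T=S$ in Lemma 4.1. Some run with $v<2v^*$ therefore has $f(S)\ge(1/2-8\epsilon)f(\mathrm{OPT})$ and satisfies the hypothesis of Lemma 3.3.

In every run, give each accepted element the weight $w(e)$ equal to its gain at acceptance. Use the matroid greedy algorithm to find an extendable set $X\subseteq S$ of maximum weight. In the good run, submodularity and Lemma 3.3 give
$$f(X)\ge w(X)\ge(1-4\epsilon)w(S)=(1-4\epsilon)f(S).$$
Complete each $X$ with the stored elements, which cannot lower its value, and return the best result. ∎

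## C Non-monotone Streaming: Proofs

### C.1 Proof of Theorem 5.2

**(a)** Each run stores at most $2Ck+B=\mathrm{poly}(C/\epsilon)\,k$ elements, which gives the memory bound.

Consider the guess $v\in[v^*,2v^*)$. With probability at least $1-\epsilon$, Lemma 4.1 supplies sets $S\subseteq T$ of stored elements. Both satisfy the hypothesis of Lemma 3.3. The set $T$ contains $\mathrm{OPT}\cap Z$, so it is anchored. By Lemmas 3.2 and 3.3, the best feasible stored set has a value $A$ with
$$A\ge(1-5\epsilon)\,q\,f(S)\qquad\text{and}\qquad A\ge(1-5\epsilon)f(T).$$
Add $q$ times the second inequality to the first. Since $qv\le2f(\mathrm{OPT})$, we get
$$(1+q)A\ge(1-5\epsilon)\,q\,\big(f(\mathrm{OPT})-8\epsilon v\big)\ge(q-21\epsilon)f(\mathrm{OPT}).$$
The failure event costs at most another $\epsilon$ in the expected ratio.

**(b)** Keep the at most $k$ colors with $\ell_c>0$. Choose a pairwise independent hash function $\varphi$ with $\Theta(k^2/\epsilon)$ values. Merge the other colors according to the pair $(\min\{u_c,k\},\varphi(c))$. A merged color gets lower bound $0$ and upper bound equal to the first coordinate of its pair.

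Every set feasible for the new instance is feasible for the original one, and $q$ is unchanged. With probability at least $1-\epsilon$, no two colors used by $\mathrm{OPT}$ are merged, and then $\mathrm{OPT}$ remains feasible. The new instance has $O(k^3/\epsilon)$ colors, so (a) gives the claim.

**(c)** Only the final search changes. Consider each run and each of the at most $(k+1)^C$ admissible vectors with $|S_c|\le k_c+\sigma m_c$ for all $c$. Apply Fact 2.3 to $g(X)=f(S\cup X)$ on the ground set $(Q\cup Z)\setminus S$, under the partition matroid
$$|X_c|\le\lfloor k_c+\sigma m_c\rfloor-|S_c|.$$
Trim and complete $S\cup X$, and return the best result.

For the run and vector of Lemma 4.1, the set $T\setminus S$ is independent. The expected value of that candidate is thus at least
$$(1-5\epsilon)\,q\,(1/e-\epsilon)\big(f(S)+f(T)\big)\ge\big(q/e-O(\epsilon)\big)f(\mathrm{OPT}).\qquad∎$$

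### C.2 Proof of Theorem 5.1

We reduce from the CHAIN problem of [13], with $m+1$ players. Player $i\le m$ holds a string $x^i\in\{0,1\}^N$, and player $i+1$ holds an index $t_i\in[N]$. The bits $x^i_{t_i}$ are promised to be all $0$ or all $1$. Each player in turn sends one message to the next, and the last player must decide which case holds.

**Theorem C.1** ([4, Theorem 3.3 of the arXiv version]). *Every randomized protocol for this problem with success probability at least $2/3$ has worst-case message length at least $N/(36(m+1)^2)$ bits.*

By increasing $q$ slightly if necessary and halving $\epsilon$, we may assume that $q=a/b$ for positive integers $a\le b$. Put
$$\gamma=\frac1{1+q},\qquad\theta=\frac q{1+q}=q\gamma=1-\gamma.$$
The integer $m$ will be a large constant depending on $q$ and $\epsilon$.

**The function.** Take the following independent random variables:

- $J\in[m]$ with $\Pr[J\ge i]=\big(\frac{m-i+1}m\big)^\gamma$, for which we write $h_i=\Pr[J=i\mid J\ge i]$;
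- $L$, uniform in $[b]$;
- bits $\chi_{i,j}$, for $i\in[m]$ and $j\in[N]$, with $\Pr[\chi_{i,j}=1]=qh_i$.

The possible *blue* elements of phase $i$ are the triples $(i,j,\beta)$ with $j\in[N]$ and $\beta\in\{0,1\}$. The *red* elements are $z_1,\dots,z_b$. Each element $e$ has an associated event $\mathcal E_e$:

| Element | Event |
|---|---|
| $(i,j,0)$ | empty |
| decoy $(i,j,1)$ with $j\ne t_i$ | $J\ge i$ and $\chi_{i,j}=1$ |
| hidden element $(i,t_i,1)$ | $J=i$ and $L\le a$ |
| $z_l$ | $L=l$ |

Define
$$f(S)=\Pr\Big[\bigcup_{e\in S}\mathcal E_e\Big]-\frac{|S_{\rm red}|}b=\Pr\big[\mathcal E_e\text{ occurs for some blue }e\in S,\text{ and }z_L\notin S\big].$$
The first expression is a coverage function minus a modular function, so $f$ is submodular. The second shows that $f$ is non-negative.

We allow between $0$ and $m$ blue elements, require exactly $b-a$ red elements, and set $k=m+b-a$. The excess ratio is $q$, and every feasible set has value at most $q$. The stream presents the elements $(i,j,x^i_j)$ phase by phase, followed by the red elements. Its length is $n=mN+b$.

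**Claim C.2.** *The restriction of $f$ to blue elements of phases $1,\dots,i$ does not depend on $t_i,\dots,t_m$.*

*Proof.* Only $t_i$ needs an argument. Given $J<i$, no event of phase $i$ occurs. Given $J\ge i$, no earlier hidden event occurs, and the earlier decoy events are determined by their bits $\chi$. Under this conditioning, the $N$ events $\mathcal E_{(i,j,1)}$ are independent of each other and of those bits. Each has probability $qh_i$, whichever index is $t_i$. ∎

**Claim C.3.** *In the $1$-case the optimum is $q$. In the $0$-case it is at most $q(\theta+\epsilon/2)$, provided that $m$ is large enough.*

*Proof.* In the $1$-case, the $m$ hidden elements together with $z_{a+1},\dots,z_b$ have value $\Pr[L\le a]=q$.

In the $0$-case no hidden element arrives, so the blue events are independent of $L$. A feasible set with $n_j$ decoys from phase $j$ has $\sum_jn_j\le m$. Its value is $q(1-W)$, where
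$$W=\sum_{i=1}^m\Pr[J=i]\prod_{j\le i}(1-qh_j)^{n_j}.$$
Fix $j<m$ and let $r=m-j+1$. The weighted AM–GM inequality gives
$$1-qh_j=(1-q)+q(1-1/r)^\gamma\ge(1-1/r)^\theta\ge e^{-\theta/(m-j)}.$$
Concavity of $y\mapsto y^\gamma$ gives $\Pr[J=j]\ge\frac\gamma m(r/m)^{-\theta}$.

Now apply AM–GM to the first $m-1$ terms of $W$. The factor with index $j$ appears in $m-j$ of them, so these factors have total product at least $e^{-\theta\sum_j n_j}\ge e^{-\theta m}$. Also, $\prod_{r=2}^m(r/m)=m!/m^{m-1}$. Therefore
$$W\ge\gamma\cdot\frac{m-1}m\cdot\left(\frac{m!\,e^m}{m^{m-1}}\right)^{-\theta/(m-1)}.$$
By Stirling's formula, the right side tends to $\gamma=1-\theta$ as $m\to\infty$. ∎

**The protocol.** Player $i\le m$ simulates the algorithm on phase $i$. She then forwards its memory together with $t_1,\dots,t_{i-1}$. By Claim C.2 she can answer all of its oracle queries. The last player knows every index. He feeds in the red elements, and answers $1$ exactly when the output has value above $q(\theta+\epsilon/2)$.

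By Claim C.3 the protocol succeeds with probability at least $2/3$. By Theorem C.1, the algorithm uses at least
$$\frac{N}{36(m+1)^2}-m\lceil\log_2N\rceil=\Omega(n)$$
bits.

Finally, suppose that the algorithm is always feasible and its guarantee holds in expectation. The protocol then never errs in the $0$-case. In the $1$-case the output has value at most $q$ and mean at least $q(\theta+\epsilon)$, so the protocol answers $1$ with probability at least $\epsilon/2$. Running $O(1/\epsilon)$ independent copies gives the same lower bound up to a constant factor. ∎

## D Many Colors: Proof of Theorem 5.3

Let $\alpha_\star\approx1.1462$ be the positive solution of $e^\alpha=\alpha+2$. The constant of [2, 3] is $\rho_\star=1/(\alpha_\star+2)$.

We run Level-Sieve for $\alpha=\alpha_\star$ and for every power of two $\alpha\in[\epsilon,1]$, and return the best output. We guess $v$ as in Section 4, using the range $[\Delta,k\Delta/\epsilon]$. Levels with $\tau_i>v$ stay empty, so a run has $O(\log(k/\epsilon)/(\epsilon\alpha))$ nonempty levels, each of size at most $k$. Summing over $\alpha$ and $v$ gives the memory bound.

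Fix $\alpha$ and the guess $v\in[v^*,2v^*)$. Write the value returned by this run as $(1-\epsilon)\Lambda$. Rank and span refer to the matroid of extendable sets. By construction, $x_e\le1/h$ for all $e$, and $A_{i+1}\subseteq\operatorname{span}(A_i)$ for all $i$.

**Weights.** Let $A=\bigcup_iA_i$. Accepting $e\in A_i$ raised $F$ by exactly $\omega(e):=\tau_i/h$. For $Y\subseteq A$, let $x_Y$ be the restriction of $x$ to $Y$. For every set $K$,
$$F(x_Y)\ge\omega(Y),\qquad F(x\vee\mathbf 1_K)\le F(x_Y\vee\mathbf 1_K)+\omega(A\setminus Y).\tag{5}$$
Both bounds follow from submodularity by inserting coordinates in arrival order. For the first, each $e\in Y$ is inserted at a point dominated by the vector at its arrival, so it gains at least $\omega(e)$. For the second, each $e\in A\setminus(Y\cup K)$ is inserted at a point dominating that vector, so it gains at most $\omega(e)$.

For an extendable set $K\subseteq A\cup Z$, define
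$$r_i(K)=\operatorname{rank}(A_i\cup K)-|K|,\qquad H(K)=\frac1h\sum_i\tau_i\,r_i(K).$$
Then $H(K)\le H:=H(\emptyset)=\omega(A)$. Let $\mu(K)$ be the largest value of an extendable set $X$ with $K\subseteq X\subseteq K\cup A$. By Lemma 3.2, $q\mu(\emptyset)\le\Lambda$, and $\mu(K)\le\Lambda$ whenever $K$ is anchored.

**Claim D.1.** *We have $q(1-e^{-\alpha})H\le\Lambda$. Moreover, for every such $K$ and every integer $t\ge1$,*
$$F(x\vee\mathbf 1_K)\le t\,\mu(K)+H-(1-e^{-\alpha t})H(K).$$

*Proof.* Contract $K$ in the matroid. For each residue $a$ modulo $th$, build an independent set $I_a$ as follows. Visit the levels $i\equiv a$ in decreasing order, and at each one extend $I_a$ maximally by elements of $A_i\setminus K$.

The spans are nested, so level $i$ contributes exactly $r_i(K)-r_{i+th}(K)$ elements. Since $\tau_i=e^{-\alpha t}\tau_{i+th}$, the union $Y=\bigcup_aI_a$ satisfies
$$\omega(Y)\ge(1-e^{-\alpha t})H(K).$$

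Split $Y$ into $Y_1,\dots,Y_t$, each a union of $h$ of the sets $I_a$. Since all coordinates of $x$ are at most $1/h$, each $x_{Y_j}$ lies in the polytope of the contracted matroid. Fact 2.2 gives $F(x_{Y_j}\vee\mathbf 1_K)\le\mu(K)$. By subadditivity, $F(x_Y\vee\mathbf 1_K)\le t\mu(K)$. The second inequality in (5) now gives the displayed bound.

For $K=\emptyset$ and $t=1$, the first inequality in (5) gives $(1-e^{-\alpha})H\le F(x_Y)\le\mu(\emptyset)$. Multiplying by $q$ proves the remaining bound. ∎

**Rejected optimal elements.** Let $K=\mathrm{OPT}\cap(A\cup Z)$, which is anchored. Each $o\in\mathrm{OPT}\setminus K$ was rejected at some level $i(o)$, with marginal gain below
$$\tau_{i(o)}=\tau_0+\frac{\alpha'}h\sum_{j<i(o)}\tau_j,\qquad\text{where }\alpha'=h(\lambda-1)\in[\alpha,\lambda\alpha].$$
The elements with $i(o)>j$ lie in $\operatorname{span}(A_j)$ and are independent after contracting $K$. So there are at most $r_j(K)$ of them. Fact 2.1 and submodularity give
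$$(1-\epsilon)f(\mathrm{OPT})\le F(x\vee\mathbf 1_{\mathrm{OPT}})\le F(x\vee\mathbf 1_K)+\alpha'H(K)+\epsilon v.\tag{6}$$

**The first ratio.** Apply Claim D.1 with $t=1$. Since $\alpha'\ge1-e^{-\alpha}$ and $H(K)\le H$, the right side of (6) is at most
$$\Lambda+(\alpha'+e^{-\alpha})H+\epsilon v.$$
Multiply by $q$, and use $qv\le2f(\mathrm{OPT})$ and the first bound of Claim D.1. This gives
$$(q-3\epsilon)f(\mathrm{OPT})\le\lambda\left(q+\frac{\alpha+e^{-\alpha}}{1-e^{-\alpha}}\right)\Lambda.$$
At $\alpha=\alpha_\star$ the fraction equals $\alpha_\star+1=1/\rho_\star-1$. Since $\lambda=1+O(\epsilon)$, the first ratio follows.

**The second ratio.** Choose $K_0\subseteq K$ with exactly $\ell_c$ elements of each scarce color $c$ and no other elements. Then $K_0$ is anchored. The set $A$ has no element of a scarce color, so it is disjoint from $K_0$ and each $A_i\cup K_0$ is extendable. Hence $H(K_0)=H$. Subadditivity and Claim D.1 give
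$$F(x\vee\mathbf 1_K)\le F(x\vee\mathbf 1_{K_0})+f(K)\le(t+1)\Lambda+e^{-\alpha t}H.$$
Substituting into (6) as before, we obtain
$$(q-3\epsilon)f(\mathrm{OPT})\le\lambda\left((t+1)q+\frac{\alpha+e^{-\alpha t}}{1-e^{-\alpha}}\right)\Lambda.\tag{7}$$

The second ratio is trivial for $q<\epsilon$. It is also trivial for $q>1/e$ if the constant in the $O(\cdot)$ is large enough. In the remaining range, let $\delta=\sqrt{q\ln(1/q)}$, so that $2\epsilon\le\delta\le1$ and $q\le\delta^2$. Take a run with $\alpha\in[\delta/2,\delta]$, and put $t=\lceil\ln(1/q)/\alpha\rceil$. Then $(t+1)q\le2\delta+2q$. Using $\alpha/(1-e^{-\alpha})\le1+\alpha$, we also get
$$\frac{\alpha+e^{-\alpha t}}{1-e^{-\alpha}}\le\Big(1+\frac q\alpha\Big)(1+\alpha)\le(1+2\delta)(1+\delta).$$
The expression in parentheses in (7) is therefore $1+O(\delta)$, which proves the second ratio. ∎
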